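\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\title{Unbiasedness of the Relaxed Policy Gradient\\ by Expanding the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Relaxed Policy Gradient (RPG) of Levy and Ermon uses derivatives of the dynamics to optimize policies whose actions may be discrete. Their main theorem states that RPG is unbiased for a relaxed problem, in which each transition is averaged over the policy. We give a short algebraic proof: when the chain rule for the relaxed dynamics is multiplied out, each term is the value of the estimator on one action sequence times the probability of that sequence. The proof covers discrete and continuous actions and every finite horizon. It takes the states to follow the relaxed dynamics. The original statement can also be read with states sampled from the true environment. We show that it is false under that reading, already for one step and two actions, and we compute the bias.
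\end{abstract}

\section{Introduction}

Policy gradients are usually estimated in one of two ways. Score function methods \citep{williams} accept any action space, but ignore the derivatives of the dynamics. Pathwise methods \citep{heess} exploit those derivatives, but need continuous actions. \citet{levy} combine the two by averaging the dynamics over the policy. Their main result, Theorem~3 of their paper, is that the resulting estimator is unbiased for this relaxed problem.

Their statement does not specify which dynamics generate the sampled trajectory. It is set in the relaxed problem, and the calculation in its proof uses the relaxed dynamics. However, the last sentence of that proof and the accompanying algorithm use the true environment. The theorem holds under the first reading and fails under the second.

This paper treats both readings:
\begin{itemize}
\item We prove the theorem for relaxed trajectories, with any action space, horizon and initial distribution. The proof computes one Jacobian and multiplies out a product of sums.
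\item We disprove it for environment trajectories, with an example in which the mean of the estimator is the negative of the gradient.
\item For finite action spaces, we replace the false version by an exact formula for the bias.
\end{itemize}

\section{Related Work}

The only earlier proof we know is in the appendix of \citet{levy}. It differentiates one relaxed transition, writes the result as an expectation, and ends with an appeal to Monte Carlo sampling. A recursion of the same kind appears in \citet{munos}, who studies discretized continuous-time systems and proves almost sure convergence of the estimate as the time step vanishes. That result does not assert unbiasedness at a fixed step.

The idea behind our proof comes from automatic differentiation. \citet{bauer} expresses a derivative as a sum over the paths of a computational graph. \citet{oktay} obtain unbiased gradients by keeping the forward computation exact and sampling from this sum. Our observation is that RPG is an estimator of this type, with one path per action sequence. We also use the classical device, from differential equations, of treating a parameter as a constant coordinate of the state. No result of these works is assumed below.

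Other hybrid estimators target the true expected return \citep{schulman,alvo}, so they concern a different objective. The bias in our counterexample comes from evaluating a derivative at a sampled state instead of its mean. This distinction is familiar from the straight-through estimator \citep{bengio} and its comparison with mean-field backpropagation \citep{gu}.

\section{Background}

We first recall the relaxed problem, then describe the two ways of sampling a trajectory.

\paragraph{Notation}
States lie in a convex set $\mathcal X\subseteq\R^n$ and parameters in an open set $\Phi\subseteq\R^d$. We are given deterministic dynamics $f:\mathcal X\times\mathcal A\to\mathcal X$, an initial distribution $p_0$, a horizon $T$ and a terminal reward $r$. A policy $\pi_\phi(\cdot|x)$ is a probability density with respect to a fixed $\sigma$-finite measure on the action space $\mathcal A$. We write $\sum_a$ for integration against this measure, so it is an ordinary sum for discrete actions and an integral for continuous ones. If $\mathcal X$ is not open, we take $f$, $r$ and the policy to be defined on a neighborhood of it. Gradients are row vectors, and $I$ is the $d\times d$ identity.

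\subsection{The Relaxed Problem}

The relaxed transition map is
\begin{equation}\label{eq:F}
F(x,\phi)=\sum_a \pi_\phi(a|x)\,f(x,a).
\end{equation}
Starting from $\bar x_0(\phi)=x_0$, it defines the relaxed states and objective
\begin{equation}\label{eq:J}
\bar x_{t+1}(\phi)=F(\bar x_t(\phi),\phi),
\qquad
J(\phi)=\E_{x_0\sim p_0}\big[r(\bar x_T(\phi))\big].
\end{equation}

\paragraph{Trajectories}
We draw $x_0\sim p_0$ and, given the past, $a_t\sim\pi_\phi(\cdot|x_t)$. In a \emph{relaxed trajectory} the next state is $x_{t+1}=F(x_t,\phi)$. In an \emph{environment trajectory} it is $x_{t+1}=f(x_t,a_t)$.

\paragraph{Regularity}
We spell out the usual conditions, which the original statement leaves implicit.
\begin{itemize}
\item[(R1)] The maps $r$, $x\mapsto f(x,a)$ and $(x,\phi)\mapsto\pi_\phi(a|x)$ are differentiable.
\item[(R2)] Equation~\eqref{eq:F} may be differentiated in $(x,\phi)$ under $\sum_a$, and the result converges absolutely.
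\item[(R3)] $J$ may be differentiated under $\E_{x_0}$, and the estimator defined below is integrable.
\end{itemize}
Condition (R2) follows from (R1) when $\mathcal A$ is finite. In general it holds, by dominated convergence, if the derivative of $\pi f$ is locally bounded by an integrable function of $a$. Condition (R3) serves only to average over the initial state.

\section{Relaxed Policy Gradient}

In this section, we state the theorem, explain the idea of the proof and compare it with the earlier argument.

\subsection{Estimator}

Given a trajectory, define $n\times d$ matrices by $Z_0=0$ and
\begin{equation}\label{eq:rpg}
\begin{aligned}
Z_{t+1}={}&\nabla_x f(x_t,a_t)\,Z_t+f(x_t,a_t)\,\nabla_\phi\log\pi_\phi(a_t|x_t)\\
&+f(x_t,a_t)\,\nabla_x\log\pi_\phi(a_t|x_t)\,Z_t .
\end{aligned}
\end{equation}
The RPG estimator is $\hat g=\nabla r(x_T)Z_T$. Levy and Ermon denote $Z_t$ by $\nabla_\phi x_t$. We use a separate symbol to distinguish this random matrix from the derivative it estimates.

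\begin{thm}[Relaxed Policy Gradient; \citealp{levy}]\label{th:rpg}
Assume (R1) and (R2), and compute $\hat g$ on a relaxed trajectory. Then
\[
\E[\hat g\mid x_0]=\nabla_\phi\big[r(\bar x_T(\phi))\big].
\]
Under (R3), it follows that $\E[\hat g]=\nabla J(\phi)$.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

The relaxed transition is a sum over actions, and so is its Jacobian. Once the parameter is made part of the state, the chain rule is a product of $T$ such sums. Multiplying out gives one term per action sequence, and recursion~\eqref{eq:rpg} computes that term divided by the probability of the sequence.

\paragraph{Comparison with the earlier proof}
Both arguments use the product rule and $\pi\nabla\log\pi=\nabla\pi$. The earlier one derives a one-step expectation formula in which the \emph{exact} derivative of the previous state appears. The estimator instead reuses its own previous estimate. Completing that argument takes a second, probabilistic stage: an induction on $\E[Z_t\mid x_0]$, using at each step that $Z_t$ and $a_t$ are conditionally independent.

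The expansion needs neither the one-step expectation formula nor this second stage. It matches the gradient and the mean of the estimator term by term, and probability enters only when the final sum is read as an expectation. The earlier calculation is itself brief, so the saving lies in the steps that a complete proof requires rather than in the length of that calculation.

\subsection{Extension to running rewards and baselines}

For a reward $\sum_t r_t(x_t)$, we apply Theorem~\ref{th:rpg} at each horizon and add the results. The algorithm of Levy and Ermon also replaces $f(x_t,a_t)$ by the increment $f(x_t,a_t)-x_t$ in the two score terms. This subtracts $x_t\nabla_{(x,\phi)}\pi_\phi(a|x_t)$ from the top block row of the matrix $D_t(a)$ in the Appendix. Provided $\sum_a\pi_\phi(a|x)=1$ may be differentiated as in (R2), the sum $\sum_aD_t(a)$ is unchanged and the same proof applies.

\section{Limitations}

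A relaxed trajectory requires evaluating $F$, which for finite $\mathcal A$ takes $|\mathcal A|$ evaluations of $f$ per step. An agent that can only act in the environment observes environment trajectories. We now show that the theorem does not extend to them.

\paragraph{Failure on environment trajectories}
On an environment trajectory, each state depends on the earlier actions, so the sum over action sequences no longer factors. The error can reverse the sign of the gradient.

\begin{prop}[Wrong sign]\label{prop:sign}
There is a problem with $T=1$, two actions, linear dynamics, a softmax policy and a concave quadratic reward in which $J'(0)=1/4$, whereas $\E[\hat g]=-1/4$ on environment trajectories at $\phi=0$.

For the same dynamics and policy, no estimator that accesses $r$ only through its values and derivatives at states visited in the environment is unbiased for $J'(0)$ for every smooth $r$.
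\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\paragraph{Exact bias}
Define the relaxed value functions by $V_T(x,\phi)=r(x)$ and $V_t(x,\phi)=V_{t+1}(F(x,\phi),\phi)$. We write $\nabla V_t$ for the gradient in $(x,\phi)$.

\begin{prop}[Bias formula]\label{prop:bias}
Let $\mathcal A$ be finite, let $x_0$ be fixed, and assume (R1). On environment trajectories,
\begin{equation}\label{eq:bias}
\E[\hat g]-\nabla J(\phi)=\sum_{t=1}^{T}\E\left[\Big(\nabla V_t(x_t,\phi)-\nabla V_t\big(F(x_{t-1},\phi),\phi\big)\Big)\col{Z_t}{I}\right].
\end{equation}
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

Each term compares the value gradient at the sampled state with the value gradient at the conditional mean of that state.

\section{Discussion}

On relaxed trajectories, RPG samples one term of the chain rule and divides it by its probability, which makes it unbiased. On environment trajectories, the sampled actions also move the points at which the derivatives are evaluated, and this produces the bias~\eqref{eq:bias}. The bias is compatible with the empirical gains reported by Levy and Ermon, since a biased estimator can still be useful. In particular, the limit theorem of Munos supports the use of such estimators for finely discretized physical systems.

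\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:rpg}}

Fix $x_0$, which fixes every state $x_t=\bar x_t(\phi)$. Append to the state a perturbation $u\in\R^d$ of the parameter. One relaxed step is then the map
\[
\col{x}{u}\longmapsto\col{F(x,\phi+u)}{u}=\sum_a\pi_{\phi+u}(a|x)\col{f(x,a)}{u}.
\]
Let $D_t(a)$ be the Jacobian of the summand at $(x_t,0)$. The product rule gives the first equality below, and the second is~\eqref{eq:rpg} with its denominator cleared:
\begin{equation}\label{eq:key}
D_t(a)=\begin{bmatrix}\pi\nabla_xf+f\nabla_x\pi&f\nabla_\phi\pi\\0&\pi I\end{bmatrix},
\qquad
D_t(a_t)\col{Z_t}{I}=\pi_\phi(a_t|x_t)\col{Z_{t+1}}{I}.
\end{equation}
Differentiate $T$ steps with respect to $u$ at $u=0$, multiply out, and apply~\eqref{eq:key} to each term from right to left:
\[
\col{\nabla_\phi\bar x_T}{I}
=\Big(\sum_aD_{T-1}(a)\Big)\cdots\Big(\sum_aD_0(a)\Big)\col{0}{I}
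=\sum_{a_0,\dots,a_{T-1}}\Big(\prod_{t<T}\pi_\phi(a_t|x_t)\Big)\col{Z_T}{I}.
\]
The top block reads $\nabla_\phi\bar x_T=\E[Z_T\mid x_0]$. Multiplying by the fixed vector $\nabla r(x_T)$ gives the first claim, and averaging over $x_0$ gives the second. \qed

\medskip
For infinite $\mathcal A$, multiplying out is Fubini's theorem, which applies because each $D_t$ is integrable by (R2). Sequences containing an action of zero density are omitted from the last sum. They contribute nothing: a zero of $\pi$ is a minimum, so $\nabla\pi=0$ there and $D_t(a)=0$. Conditions (R1) and (R2) are used only at the points of the trajectory.

\subsection{Proof of Proposition~\ref{prop:sign}}

Take $\mathcal X=\R$, $\mathcal A=\{0,1\}$, $x_0=0$ and
\[
f(x,a)=x+a,\qquad \pi_\phi(1|x)=p=\frac{e^\phi}{1+e^\phi},\qquad r(x)=3x-2x^2.
\]
The relaxed final state is $p$, so $J'(\phi)=(3-4p)\,p(1-p)$. On an environment trajectory $x_1=a_0$. Thus $\hat g=0$ if $a_0=0$, and $\hat g=r'(1)(1-p)=-(1-p)$ if $a_0=1$. Hence $\E[\hat g]=-p(1-p)$. At $\phi=0$ we have $p=1/2$, which gives $J'(0)=1/4$ and $\E[\hat g]=-1/4$.

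For the second claim, add to $r$ a smooth function supported in $(1/4,3/4)$ with nonzero derivative at $1/2$. This changes $J'(0)$. The environment visits only the states $0$ and $1$, so the distribution of any estimator of the stated kind is unchanged. It cannot be unbiased for both rewards. \qed

\medskip
Since $x_0=0$, the increment form of the estimator fails in the same way. Taking the true expected return as the target does not help either: it equals $p\,r(1)=p$, whose derivative at $\phi=0$ is also $1/4$.

\subsection{Proof of Proposition~\ref{prop:bias}}

Write $Y_t=\col{Z_t}{I}$, and evaluate $D_t(a)$ at the sampled state $x_t$. Identity~\eqref{eq:key} is algebraic, so it still holds. Summing it over $a_t$, with the earlier actions fixed, gives
\[
\E[Y_{t+1}\mid a_0,\dots,a_{t-1}]=\sum_aD_t(a)\,Y_t.
\]
The chain rule applied to the definition of $V_t$ gives
\[
\nabla V_t(x_t,\phi)=\nabla V_{t+1}\big(F(x_t,\phi),\phi\big)\sum_aD_t(a).
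\]
Since $x_t$ is determined by $a_0,\dots,a_{t-1}$, these two identities show that $w_t=\E[\nabla V_t(x_t,\phi)Y_t]$ satisfies
\[
w_t=\E\big[\nabla V_{t+1}\big(F(x_t,\phi),\phi\big)\,Y_{t+1}\big]\qquad(0\le t<T).
\]
The $t$-th term of~\eqref{eq:bias} is therefore $w_t-w_{t-1}$. The sum telescopes to $w_T-w_0$, where $w_T=\E[\hat g]$ and $w_0=\nabla_\phi V_0(x_0,\phi)=\nabla J(\phi)$. \qed

\end{document}
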